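# A Minimax Likelihood Ratio Test for Watermark Detection Without the Prompt

Claude

*Autonomous unpublished manuscript*

**Abstract**

A watermark lets the provider of a large language model recognize the model's output. For exponential minimum sampling, Li, Li and Zhang (2025) showed that a likelihood ratio test is optimal when the true next token probabilities are known, the text is unedited, and one key entry per token is used. We solve the corresponding minimax problem when the prompt is unknown, the text is edited from left to right, and the whole key may be used. For every text length and vocabulary size, a tempered softmax likelihood ratio uniquely maximizes the worst-case expected log evidence. We identify the optimal value and a least favorable alternative. For long texts we obtain the sharp threshold for power and the exact limiting maximin power at a fixed level. The threshold is unchanged by a sublinear number of inserted or deleted passages. When the prompt carries little information relative to the text, our statistic gathers more evidence than the earlier statistic does with the true prompt.

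## 1 INTRODUCTION

Text written by large language models (LLMs) is now hard to tell from human writing, so questions of origin increasingly rest on watermarks. The provider samples each token with the help of a secret key, and a detector later tests whether a text depends on that key. Exponential minimum sampling (EMS), due to Aaronson (2023), does this without changing the distribution of the text.

Li, Li and Zhang (2025) showed that next token probabilities (NTPs) make EMS easier to detect. Let $p_i$ be the true probability of the $i$th token. Let $U_i$ be the key entry attached to that token, called the *pivot*. Their Theorem 2 applies the Neyman–Pearson lemma to

$$\Lambda_{\rm piv}=\prod_{i=1}^n p_i^{-1}U_i^{1/p_i-1}. \tag{1}$$

This gives the most powerful test based on the pivots. It requires the true prompt and an unedited text, and it ignores the key entries of the tokens that were not selected. For estimated NTPs the authors prove consistency when the relative error vanishes uniformly. They ask how to avoid a costly search for the prompt, and whether an optimal test exists under attack.

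We answer both questions in a minimax sense for attacks that do not read ahead. The detector has a model of the published text with the prompt averaged out, or a convex set of such models. It knows nothing else about the effect of the prompt or the edits. Alternatives are constrained only by how much sampling entropy survives in the text.

### 1.1 Related Works and Contributions

Most optimality results for EMS concern tests built from pivots. The score in (1) appears in Fernandez et al. (2023). Li et al. (2024a) find minimax pivot scores when the largest NTP is bounded, and Li et al. (2024b) treat random edits. Lattimore (2026) gives a nearly optimal model-agnostic detector, and Ma (2026) averages the pivot likelihood over a prior. Huang et al. (2026) obtain an exact worst-case growth rate for a different watermark, in which the key and sampler are designed around an anchor distribution.

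The unselected key entries have also been used. With known NTPs the whole-key likelihood ratio takes two values (Li et al., 2024a), and one mispredicted token makes it zero. Karvonen et al. (2025) and Rinberg et al. (2025) replay the sampling with inexact logits to verify inference, and Gloaguen et al. (2026) replay it in empirical watermark detectors. Chai and Wang (2026) compare pivots with full observations for estimating watermark proportions. We know of no earlier exact minimax detector for EMS with an unknown prompt.

We borrow several tools. The link between Gumbel scores and entropy is used by Fu et al. (2024), and Tsur et al. (2025) view EMS as optimal transport. Our kernel has the form familiar from entropic transport (Cuturi, 2013) and rational inattention (Matějka and McKay, 2015). The worst-case growth criterion is that of Grünwald et al. (2024), and one step uses the projection argument of Csiszár (1975). The main new observation is that the entropic transport kernel is itself produced by EMS under a suitable hidden prompt. This turns an information inequality into an exact minimax theorem.

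Our contributions are as follows.

- We find the exact finite-sample maximin statistic and a least favorable alternative, allowing for an unknown prompt, substitutions and an uncertain text model; see Theorem 1.
- We prove matching upper and lower bounds on power, both at exponentially small levels and at fixed levels; see Theorems 2–4.
- We extend the sharp threshold to insertions and deletions, and we quantify the gain over (1); see Theorem 5 and Corollary 2.

Section 2 sets up the problem, and Section 3 presents the test and its optimality. Section 4 compares it with (1), and Section 5 describes the limits of the results. All proofs are in the Supplementary Materials.

## 2 WATERMARK DETECTION

### 2.1 Problem Setups

The vocabulary is $[V]$ with $V\ge2$. For a probability vector $q$, let $\mathrm{Ent}(q)$ be its entropy in nats and let $g(q)=1-\sum_kq(k)^2$. The key $\xi=(\xi_{ik})$ has independent $\mathrm{Unif}[0,1]$ entries, and $\nu$ denotes its law. With $\gamma$ denoting Euler's constant, put

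$$G_{ik}=-\log(-\log\xi_{ik})-\gamma .$$

These are Gumbel variables with mean $0$ and variance $\pi^2/6$. We write $G$ for a generic copy of $G_i=(G_{ik})_{k\in[V]}$.

A *source* starts from a variable $Z$ that is independent of the key. It contains the prompt and any private randomness of the user. At step $i$, the NTP vector $\mu_i$ is an arbitrary function of $(Z,y_{1:i-1})$, and EMS generates

$$y_i=\arg\max_k\{\log\mu_i(k)+G_{ik}\}.$$

The user publishes a token $x_i$, which is an arbitrary function of $(Z,y_{1:i})$. The detector sees only $x=x_{1:n}$ and $\xi$. We call the law of $x$ the *text law* of the source, and we set $\mathcal F_i=\sigma(Z,\xi_{1:i})$.

The substitution attack of Li, Li and Zhang (2025) resamples some positions without the key. It is a source with $x=y$: place the resampling randomness in $Z$, so that $\mu_i$ is a point mass at those positions.

Let $c(u)=u\log(1/u)/(1-u)\in[0,1]$ for $0\le u<1$, with $c(0)=0$. The *retained surprisal* is

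$$S=\sum_{i=1}^ns_i,\qquad s_i=\begin{cases}\log\{1/\mu_i(x_i)\}&\text{if }x_i=y_i,\\ -c(\mu_i(x_i))&\text{if }x_i\ne y_i.\end{cases}$$

A kept token contributes its surprisal, and a changed token contributes a number in $[-1,0]$. When $x=y$, the mean $\mathbb ES$ is the conditional entropy of the text given $Z$.

**Lemma 1.** Given $(\mathcal F_{i-1},y_i)$, we have

$$-\log\xi_{ik}=\mu_i(k)\tau_i+W_{ik},$$

where $W_{i,y_i}=0$, and $\tau_i$ and the remaining $W_{ik}$ are independent $\mathrm{Exp}(1)$ variables. The conditional mean of $G_{ik}$ is $\log\{1/\mu_i(k)\}$ for $k=y_i$ and $-c(\mu_i(k))$ otherwise. Its conditional variance is at most $4$. In particular, $\mathbb E[G_{i,x_i}\mid\mathcal F_{i-1},y_i]=s_i$.

### 2.2 Tests and Evidence

Under the null hypothesis, $x$ has an arbitrary law and is independent of $\xi$. A test $\phi$ therefore has level $\alpha$ if $\mathbb E_\nu\phi(x,\xi)\le\alpha$ for every fixed string $x$. Valid p-values are defined in the same way.

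An *e-value* is a statistic $E\ge0$ with $\mathbb E_\nu E(x,\xi)\le1$ for every $x$. Rejecting when $E\ge1/\alpha$ gives a test of level $\alpha$. We measure the evidence under a source $P$ by $\mathbb E_P\log E$.

## 3 METHODOLOGY

### 3.1 A Tempered Likelihood Ratio Test

For a positive probability vector $q$ and $\beta\ge0$, define

$$\psi_\beta(q)=\min_{b:\ \sum_kq(k)b(k)=0}\ \mathbb E\log\sum_kq(k)e^{b(k)+\beta G_k}. \tag{2}$$

**Lemma 2.** The minimizer $b=b_{\beta,q}$ in (2) is unique, and $b$ and $\psi$ are smooth in $(\beta,q)$. Let

$$\kappa_{\beta,q}(k\mid G)=\frac{q(k)e^{b(k)+\beta G_k}}{\sum_jq(j)e^{b(j)+\beta G_j}},\qquad h_\beta(q)=\mathbb E\sum_k\kappa_{\beta,q}(k\mid G)G_k .$$

(i) For every $k$, $\mathbb E\kappa_{\beta,q}(k\mid G)=q(k)$ and $b(k)\le\psi_\beta(q)$.

(ii) We have $\psi_0=0$ and $\partial_\beta\psi_\beta=h_\beta$. The function $h_\beta(q)$ increases strictly from $0$ to $\mathrm{Ent}(q)$ as $\beta$ runs over $[0,\infty)$.

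(iii) For $\beta>1$, $\ 0\le\psi_\beta(q)-(\beta-1)\mathrm{Ent}(q)\le g(q)/(\beta-1)$.

(iv) As $\beta\to0$, $b=O(\beta^2)$ and $h_\beta(q)=\beta\pi^2g(q)/6+O(\beta^2)$, uniformly on compact sets of positive $q$.

Let $Q$ be a positive law on $[V]^n$. Write $q_i=Q(\cdot\mid x_{1:i-1})$ and $b_i=b_{\beta,q_i}$. Our statistic is

$$\Lambda_{\beta,Q}=\prod_{i=1}^n\frac{\kappa_{\beta,q_i}(x_i\mid G_i)}{q_i(x_i)}. \tag{3}$$

By Lemma 2(i) it is an e-value, whether or not $Q$ describes the text. It requires one pass of the model $Q$ and one convex problem (2) per token, with no search over prompts.

For $\beta>0$, define a source $P_{\beta,Q}$ as follows. Let $Z=(G'_{ik})$ be an independent copy of $(G_{ik})$, let $x=y$, and take

$$\mu_i(k)\propto\exp\big[\{\log q_i(k)+b_i(k)+G'_{ik}\}/\beta\big]. \tag{4}$$

Finally, set

$$\Psi_Q(\beta)=\mathbb E_Q\sum_{i=1}^n\psi_\beta(q_i),\qquad R_Q(H)=\sup_{\beta\ge0}\{\beta H-\Psi_Q(\beta)\}.$$

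**Theorem 1.** Let $\mathcal Q$ be a compact convex set of positive laws on $[V]^n$, and let $0<H<\max_{Q\in\mathcal Q}\mathrm{Ent}(Q)$. Let $\mathcal A$ be the class of all sources with text law in $\mathcal Q$ and $\mathbb ES\ge H$.

The minimum $R^*=\min_{Q\in\mathcal Q}R_Q(H)$ is attained at some $Q^*$ for which $\Psi_{Q^*}'(\beta^*)=H$ has a unique solution $\beta^*>0$. Put $\Lambda^*=\Lambda_{\beta^*,Q^*}$ and $P^*=P_{\beta^*,Q^*}$. Then $P^*\in\mathcal A$, and the following hold.

(i) For every $\alpha\in(0,1)$, consider the test that rejects when $\Lambda^*$ exceeds its null $(1-\alpha)$ quantile given $x$. It is most powerful against $P^*$ among all level-$\alpha$ tests based on the text and the whole key.

(ii) For every e-value $E$ and every $P\in\mathcal A$,

$$\mathbb E_{P^*}\log E\ \le\ \mathbb E_{P^*}\log\Lambda^*=R^*\ \le\ \mathbb E_P\log\Lambda^* .$$

Hence $\max_E\inf_{P\in\mathcal A}\mathbb E_P\log E=R^*$, and $\Lambda^*$ is the only maximizer up to null sets.

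(iii) The p-value $\mathsf p^*$ of the test in (i) satisfies $\mathbb E_P\log(1/\mathsf p^*)\ge R^*$ for all $P\in\mathcal A$. Every valid p-value $\mathsf p$ satisfies

$$\mathbb E_{P^*}\log(1/\mathsf p)\le R^*+2+\log(1+R^*).$$

**Remark 1.** The least favorable source makes no edits. Among sources with a given text law and a given expected retained surprisal, an attack is thus no more harmful than an unfavorable prompt.

**Remark 2.** The set $\mathcal Q$ accounts for estimated NTPs. Let $\hat q$ be a positive model, such as the LLM run with an empty prompt. The constraints

$$e^{-\epsilon}\hat q(k\mid u)\le Q(k\mid u)\le e^{\epsilon}\hat q(k\mid u)\quad\text{for all prefixes }u\text{ and tokens }k$$

become linear in $Q$ after multiplication by $Q(u)$. Theorem 1 therefore applies for every finite $\epsilon$. These constraints concern the text law only, so the true NTPs $\mu_i$ may be far from $\hat q$.

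The detector need not know $H$. Let $L=\lceil\mathrm{Ent}(Q)\rceil$, and let $\bar\Lambda_Q$ be the average of $\Lambda_{j/L,Q}$ over $j=0,1,\dots,L(L+1)$.

**Corollary 1.** For every $0<H<\mathrm{Ent}(Q)$, every source with text law $Q$ and $\mathbb ES\ge H$ satisfies

$$\mathbb E\log\bar\Lambda_Q\ge R_Q(H)-1-2\log(L+1).$$

### 3.2 Power Properties

We begin with a finite-sample bound whose constants do not depend on the vocabulary. Let $k_i$ be the first mode of $q_i$, and define

$$J=\beta S+\sum_{i=1}^n\{b_i(x_i)-\psi_\beta(q_i)\},\qquad N=\mathbb E\sum_{i=1}^n\big[\mathbf 1\{(x_i,y_i)\ne(k_i,k_i)\}+1-q_i(k_i)\big].$$

We always have $N\le2n$. If $x=y$ and the text law is $Q$, then also $N\le2\,\mathrm{Ent}(Q)$.

**Theorem 2.** Let $\beta,t>0$ and $\alpha\in(0,1)$.

(i) Under every source $P$, whatever its text law,

$$P(\Lambda_{\beta,Q}\ge1/\alpha)\ge P\{J\ge\log(1/\alpha)+t\}-54\beta^2N/t^2 .$$

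(ii) Under $P=P_{\beta,Q}$, every level-$\alpha$ test has power at most

$$P\{J\ge\log(1/\alpha)-2t\}+54\beta^2N/t^2+e^{-t}.$$

For limits we consider a sequence of text laws $Q_n$ on $[V]^n$ with $V$ fixed.

**Assumption 1.** All conditional probabilities $q_i(k)$ are at least some fixed $\delta>0$. The empirical distribution of $q_1,\dots,q_n$ converges weakly, in $Q_n$-probability, to a nonrandom law $\varpi$.

By the ergodic theorem for finite Markov chains, this holds for any fixed model with a finite context window and positive probabilities. Define

$$\bar\psi(\beta)=\int\psi_\beta\,d\varpi,\qquad\rho(h)=\sup_{\beta\ge0}\{\beta h-\bar\psi(\beta)\},\qquad\sigma^2=\frac{\pi^2}{6}\int g\,d\varpi .$$

**Theorem 3.** Suppose that Assumption 1 holds, $0<h<\int\mathrm{Ent}\,d\varpi$, and $n^{-1}\log(1/\alpha_n)\to r$. Consider sequences of sources with text laws $Q_n$ and $S\ge nh-o_P(n)$.

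(i) If $r<\rho(h)$, the test $\mathbf 1\{\bar\Lambda_{Q_n}\ge1/\alpha_n\}$ has power tending to one along every such sequence.

(ii) If $r>\rho(h)$, there is such a sequence along which all level-$\alpha_n$ tests have power tending to zero.

At a fixed level, the critical size of $S$ is $\sqrt n$. The relevant statistic is the derivative of $\log\Lambda_{\beta,Q_n}$ at $\beta=0$:

$$T_n=\sum_{i=1}^n\Big\{G_{i,x_i}-\sum_kq_i(k)G_{ik}\Big\}.$$

Let $\Phi$ be the standard normal distribution function.

**Theorem 4.** Suppose that Assumption 1 holds. Fix $h>0$ and $\alpha\in(0,1)$, and put $z=\Phi^{-1}(1-\alpha)$. Consider sequences of sources with $x=y$, text laws $Q_n$, and $S\ge h\sqrt n-o_P(\sqrt n)$.

(i) Along every such sequence, the test that rejects when $T_n$ exceeds its null $(1-\alpha)$ quantile given $x$ has power at least $\Phi(h/\sigma-z)-o(1)$.

(ii) Along one such sequence, all level-$\alpha$ tests have power at most $\Phi(h/\sigma-z)+o(1)$.

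The test in Theorem 4 has no tuning parameter. As noted in Section 2.1, the condition $x=y$ allows the resampling attack.

### 3.3 Detection With Insertions and Deletions

Now let the key have length $m\ge n$. Before $y_t$ is generated, the user may append any string to the published text and decides whether $y_t$ will be deleted. Both choices are functions of $(Z,y_{1:t-1})$. If $y_t$ is not deleted, the user then publishes one token, which is a function of $(Z,y_{1:t})$. A last string may be appended after step $m$.

The published text has length $n$. The deleted positions form at most $K$ runs, and so do the inserted positions, where $1\le K\le m/2$. The sum $S$ now ranges over the generated positions that are not deleted.

As in Kuditipudi et al. (2024), the text must be aligned with the key. An *alignment* is a pair of equally large subsets of $[m]$ and $[n]$, matched in increasing order, whose complements each have at most $K$ runs. Let $\Lambda^K_{\beta,Q}$ be the average over alignments $a$ of

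$$\prod_{(t,i)\in a}\frac{\kappa_{\beta,q_i}(x_i\mid G_t)}{q_i(x_i)}.$$

This is again an e-value. Put $B=4K\log\{e(m+1)/(2K)\}$.

**Theorem 5.** Let $0<H<\mathrm{Ent}(Q)$ and $\Psi_Q'(\beta)=H$. With infima over the sources just described that have text law $Q$ and $\mathbb ES\ge H$,

$$R_Q(H)-B\ \le\ \inf_P\mathbb E_P\log\Lambda^K_{\beta,Q}\ \le\ \sup_E\inf_P\mathbb E_P\log E\ \le\ R_Q(H).$$

If $B=o(n)$, then Theorem 3 holds for these sources with the same threshold $\rho(h)$, once $\Lambda^K$ replaces $\Lambda$ in the definition of $\bar\Lambda$.

For example, $B=o(n)$ whenever $m=O(n)$ and $K=o(n)$, however long the individual runs are.

## 4 COMPARISON WITH THE ORACLE TEST

The statistic (1) uses the true prompt, whereas (3) uses the whole key. The next result compares the two. Write $\mathcal G=\mathbb E_Q\sum_ig(q_i)$ and $D=\mathrm{Ent}(Q)-H$.

**Corollary 2.** Let $\mathcal Q=\{Q\}$ and $0<H<\mathrm{Ent}(Q)$. Then

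$$H-2\sqrt{\mathcal GD}\le R_Q(H)\le H .$$

For every source with $x=y$, text law $Q$ and $\mathbb ES=H$,

$$\mathbb E\log\Lambda^*-\mathbb E\log\Lambda_{\rm piv}\ge\mathcal G-D-2\sqrt{\mathcal GD}.$$

The right side is positive whenever $D\le\mathcal G/6$.

For such a source, $D$ is the mutual information between $Z$ and the text. If $Z$ is a prompt drawn from an instruction set of size $M$, then $D\le\log M$. Under Assumption 1, $\mathcal G$ grows linearly in $n$. So when $\log M=o(n)$, our statistic attains $(1-o(1))H$ and exceeds the oracle statistic by a linear amount.

**Example 1.** Let $V=2$, let $Q_n$ be uniform, and consider the source $P_{2,Q_n}$. By symmetry $b=0$. The variable $v=\tanh\{(G_1-G_2)/2\}$ is uniform on $(-1,1)$, which gives

$$\psi_2=\int_0^1\log\frac{1+v^2}{1-v^2}\,dv=\frac\pi2-\log2,\qquad h_2=\int_0^1\frac{2v\,\mathrm{artanh}\,v}{1+v^2}\,dv=\frac{\pi^2}{16}.$$

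The same substitution for $G'$ gives

$$\mathbb E(1-p_i)=\int_0^1\frac{\sqrt{1-v^2}}{1+\sqrt{1-v^2}}\,dv=2-\frac\pi2 .$$

| Statistic | Uses the prompt | Evidence per token |
|---|---|---|
| Oracle statistic (1) | yes | $\pi^2/16+\pi/2-2\approx0.1876$ |
| Statistic (3) | no | $\pi^2/8-\pi/2+\log2\approx0.3561$ |

Take the level $e^{-rn}$ with $0.19\le r\le0.35$. By Theorem 3, our test has power tending to one. Every pivot-based test has power tending to zero, even if it is given the prompt. This follows from the law of large numbers and inequality (A.5) below, applied to $\Lambda_{\rm piv}$.

## 5 DISCUSSION

The exact finite-sample maximin statement concerns expected log evidence. The maximin statements for power are asymptotic and take the text law as known. The worst case ranges over every way in which a prompt could produce that law, so a detector that can enumerate the possible prompts may do better.

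Our attack model excludes users who see the key or read ahead. A user who reads ahead can make $q_i$ depend on $\xi_i$, and the exact minimax value for such attacks remains open.

We have not run experiments on LLMs. In practice (2) would be solved by Monte Carlo, independently of the key. Calibrating the resulting statistic by a randomization test keeps the level valid whatever the numerical error.

# Supplementary Materials

## A PROOFS OF THE MAIN RESULTS

The proofs of Lemmas 1 and 2 come after those of the theorems and do not use them. Throughout, we write

$$\log\Lambda_{\beta,Q}=\sum_i\{\beta G_{i,x_i}+b_i(x_i)-C_i\},\qquad C_i=\log\sum_kq_i(k)e^{b_i(k)+\beta G_{ik}}.$$

Since $q_i$ is $\mathcal F_{i-1}$-measurable, $\mathbb E[C_i\mid\mathcal F_{i-1}]=\psi_\beta(q_i)$ under every source. Densities and divergences of sources refer to the law of $(x,\xi)$.

***Proof of Theorem 1.***

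*Step 1: existence.* Sum Lemma 2(iii) over positions and use the chain rule for entropy. With $\mathcal G$ and $D=\mathrm{Ent}(Q)-H$ as in Section 4, we get for $\beta>1$

$$H-(\beta-1)D-\frac{\mathcal G}{\beta-1}\le\beta H-\Psi_Q(\beta)\le H-(\beta-1)D. \tag{A.1}$$

For $\beta\le1$ the middle term is at most $H$, because $\Psi_Q\ge0$. Thus $R_Q(H)\le H$ if $D>0$. Letting $\beta\to\infty$ shows that $R_Q(H)\ge H$ if $D\le0$.

The map $Q\mapsto R_Q(H)$ is a supremum of continuous functions, so it attains its minimum on $\mathcal Q$. By the two bounds above, the minimizer $Q^*$ can be chosen with $\mathrm{Ent}(Q^*)>H$. By Lemma 2(ii), $\Psi'_{Q^*}$ increases continuously and strictly from $0$ to $\mathrm{Ent}(Q^*)$. Hence $\beta^*$ exists and is unique, and $R^*=\beta^*H-\Psi_{Q^*}(\beta^*)$.

*Step 2: the source (4).* Under $P_{\beta,Q}$,

$$x_i=\arg\max_k\{\log q_i(k)+b_i(k)+\beta G_{ik}+G'_{ik}\}.$$

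Condition on the key and on $G'_{1:i-1}$, and apply the Gumbel-max identity to $G'_i$. This shows that $x_i$ has conditional law $\kappa_{\beta,q_i}(\cdot\mid G_i)$. Therefore

$$\frac{dP_{\beta,Q}}{d(Q\otimes\nu)}=\Lambda_{\beta,Q}. \tag{A.2}$$

By Lemma 2(i), $\mathbb E_\nu\Lambda_{\beta,Q}(x,\xi)=1$ for each $x$, so the text law is $Q$. Let $\mathcal H_i=\sigma(G_{1:i},G'_{1:i})$. Lemma 1 gives

$$\mathbb E[s_i\mid\mathcal H_{i-1}]=\mathbb E[G_{i,x_i}\mid\mathcal H_{i-1}]=h_\beta(q_i). \tag{A.3}$$

So $\mathbb ES=\Psi_Q'(\beta)$, and $P^*\in\mathcal A$.

Given $x$, the key has density $\Lambda^*(x,\cdot)$ under $P^*$. This is a nonconstant analytic function of $(G_{ik})$, so its law has no atoms. The level constraint is imposed separately for each $x$, and the Neyman–Pearson lemma for each $x$ proves (i).

*Step 3: a bound for every source.* Let $P$ have text law $Q$. Then $\mathbb E_P[b_i(x_i)\mid x_{1:i-1}]=0$ by the constraint in (2). Together with Lemma 1, this gives

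$$\mathbb E_P\log\Lambda_{\beta,Q}=\beta\,\mathbb E_PS-\Psi_Q(\beta). \tag{A.4}$$

In particular, $\mathbb E_{P^*}\log\Lambda^*=R^*$. By (A.2), for $\beta>0$,

$$\mathrm{KL}(P\,\|\,Q\otimes\nu)=\mathrm{KL}(P\,\|\,P_{\beta,Q})+\mathbb E_P\log\Lambda_{\beta,Q}.$$

Optimizing over $\beta$, we obtain for every $P\in\mathcal A$

$$\mathrm{KL}(P\,\|\,Q^*\otimes\nu)=\mathrm{KL}(P\,\|\,Q\otimes\nu)+\mathrm{KL}(Q\,\|\,Q^*)\ge R_Q(H)\ge R^*.$$

*Step 4: the saddle point.* Fix $P\in\mathcal A$, and put $P_t=(1-t)P^*+tP$ for $0<t<1$. Adding a coin toss to $Z$ realizes $P_t$ as a source. It lies in $\mathcal A$ because $\mathcal Q$ is convex. By Step 3,

$$R^*\le\mathrm{KL}(P_t\,\|\,Q^*\otimes\nu)=\mathrm{KL}(P_t\,\|\,P^*)+(1-t)R^*+t\,\mathbb E_P\log\Lambda^*.$$

To conclude that $\mathbb E_P\log\Lambda^*\ge R^*$, it suffices to show that $\mathrm{KL}(P_t\|P^*)=o(t)$.

Both $P$ and $P^*$ have key marginal $\nu$, so $w=dP/dP^*\le1/\prod_i\kappa_{\beta^*,q_i}(x_i\mid G_i)$. The logarithm of this bound is at most a constant plus $2\beta^*\sum_i\max_k|G_{ik}|$. Hence $\mathrm{KL}(P\|P^*)=\mathbb E_{P^*}f(w)$ is finite, where $f(u)=u\log u-u+1$. Convexity gives

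$$0\le f(1+t(w-1))/t\le f(w).$$

The middle term tends to zero pointwise because $f(1)=f'(1)=0$. Dominated convergence gives the claim.

For any e-value $E$, Jensen's inequality gives

$$\mathbb E_{P^*}\log(E/\Lambda^*)\le\log\mathbb E_{Q^*\otimes\nu}E\le0.$$

Equality throughout requires $E=\Lambda^*$ almost everywhere. This proves (ii).

*Step 5: p-values.* Markov's inequality gives $\mathsf p^*\le1/\Lambda^*$, which yields the first claim of (iii). Let $\mathsf p$ be valid and put $\ell=\mathbb E_{P^*}\log(1/\mathsf p)$. For $0<t<1$, the statistic $(1-t)\mathsf p^{-t}$ is an e-value, so $t\ell+\log(1-t)\le R^*$. The choice $t=1/2$ gives $\ell\le2R^*+2$. If $\ell>1$, the choice $t=1-1/\ell$ then gives

$$\ell\le R^*+1+\log\ell\le R^*+2+\log(1+R^*).$$

The case $\ell\le1$ is immediate. □

***Proof of Theorem 2.*** We use Cheeger's inequality on the line (see Bobkov and Houdré, 1997). If a law has density $f$ and distribution function $F$ with $f\ge a\min(F,1-F)$, then $\mathrm{Var}(u)\le4a^{-2}\,\mathbb E[(u')^2]$ for smooth $u$.

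For the Gumbel law, $F=e^{-w}$ and $f=we^{-w}$ with $w>0$. The hypothesis holds with $a=\log2$: we have $f/F=w\ge\log 2$ when $w\ge\log2$, and $f/(1-F)=w/(e^w-1)\ge\log2$ otherwise. Tensorization of variance then gives

$$\mathrm{Var}\,u(G)\le9\,\mathbb E\|\nabla u(G)\|_2^2 .$$

Write $\log\Lambda_{\beta,Q}-J=\sum_i\Delta_i$, where

$$\Delta_i=\beta(G_{i,x_i}-s_i)-\{C_i-\psi_\beta(q_i)\}.$$

These are martingale differences for $(\mathcal F_i)$. Condition on $\mathcal F_{i-1}$, and put $k=k_i$ and $\kappa=\kappa_{\beta,q_i}(k\mid G_i)$. Then

$$\Delta_i=\beta X+(\log\kappa-\mathbb E\log\kappa),\qquad X=G_{i,x_i}-s_i-G_{ik}.$$

We have $\|\nabla\log\kappa\|_2^2\le2\beta^2(1-\kappa)$, so $\mathrm{Var}(\log\kappa)\le18\beta^2\{1-q_i(k)\}$.

Let $\Omega=\{(x_i,y_i)\ne(k,k)\}$. Outside $\Omega$ we have $X=\log\mu_i(k)$. On $\Omega$ we use the means and variances in Lemma 1. In both cases,

$$\{\mathbb E[X^2\mid y_i]\}^{1/2}\le5\cdot\mathbf 1_\Omega+\mathbf 1\{y_i=k\}\log\{1/\mu_i(k)\}.$$

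Since $u\log^2u\le1-u$ on $[0,1]$, the last term has second moment at most $P(y_i\ne k)\le P(\Omega)$. Thus $\mathbb EX^2\le36P(\Omega)$. The Minkowski and Cauchy–Schwarz inequalities now give

$$\mathbb E[\Delta_i^2\mid\mathcal F_{i-1}]\le54\beta^2\{P(\Omega\mid\mathcal F_{i-1})+1-q_i(k)\}.$$

Hence $\mathbb E(\log\Lambda_{\beta,Q}-J)^2\le54\beta^2N$, and Chebyshev's inequality proves (i).

Suppose that $P$ has likelihood ratio $\Lambda$ with respect to a null law under which $\phi$ has size at most $\alpha$. Splitting on the event $\{\Lambda<e^{-t}/\alpha\}$ gives

$$\mathbb E_P\phi\le P\{\log\Lambda\ge\log(1/\alpha)-t\}+e^{-t}. \tag{A.5}$$

Part (ii) follows from (A.2), (A.5) and Chebyshev's inequality. □

***Proof of Theorem 3.*** By Lemma 2(ii), there is $\beta>0$ with $\bar\psi'(\beta)=h$, and then $\rho(h)=\beta h-\bar\psi(\beta)$.

Let $\beta_n\to\beta$. All $q_i$ lie in a compact set of positive vectors. Under $Q_n$, the sum $\sum_ib_{\beta_n,q_i}(x_i)$ is therefore a martingale with bounded increments, and it is $o_P(n)$. By Assumption 1 and uniform continuity, $n^{-1}\sum_i\psi_{\beta_n}(q_i)\to\bar\psi(\beta)$ in probability. The variance bound in the previous proof gives, for any sources with text laws $Q_n$,

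$$\log\Lambda_{\beta_n,Q_n}=\beta_nS-n\bar\psi(\beta)+o_P(n). \tag{A.6}$$

(i) Here $L=\lceil\mathrm{Ent}(Q_n)\rceil$ is of order $n$. We may take $\beta_n$ on the grid that defines $\bar\Lambda_{Q_n}$, and averaging over the grid costs $O(\log n)$. So $\log\bar\Lambda_{Q_n}\ge n\rho(h)-o_P(n)$.

(ii) Use the sources $P_{\beta,Q_n}$. By (A.3), the variables $s_i-h_\beta(q_i)$ are martingale differences. Their second moments are at most $\mathbb E\sum_k\mu_i(k)\log^2\mu_i(k)\le V$. Hence $S=nh+o_P(n)$, so this sequence belongs to the class. By (A.6), $\log\Lambda_{\beta,Q_n}=n\rho(h)+o_P(n)$. Now apply (A.5) with $t=\sqrt n$. □

***Proof of Theorem 4.*** Given $x$, the null law of $T_n$ is that of a sum of independent centered variables with bounded third absolute moments. Its variance is

$$\frac{\pi^2}{6}\sum_i\sum_k\{\mathbf 1(x_i=k)-q_i(k)\}^2.$$

Under $Q_n$ the inner sum has conditional mean $g(q_i)$, so this variance is $n\sigma^2+o_P(n)$. By the Berry–Esseen theorem, $T_n/\sqrt n\Rightarrow\mathcal N(0,\sigma^2)$ under $Q_n\otimes\nu$, and the critical value is $\sigma z\sqrt n+o_P(\sqrt n)$.

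(i) In the notation of Lemma 1, set

$$G^\circ_{i,y_i}=-\log\tau_i-\gamma,\qquad G^\circ_{ik}=-\log W_{ik}-\gamma\quad(k\ne y_i).$$

Given $Z$, the event that $y$ equals a fixed string is an intersection of separate events for $\xi_1,\dots,\xi_n$. Lemma 1 therefore shows that $(G^\circ_{ik})$ has the law of $(G_{ik})$ and is independent of $(Z,y)$.

Let $T_n^\circ$ be the statistic computed from $G^\circ$. It has the null law given $x$, and $T_n=T_n^\circ+\sum_iA_i$ with

$$A_i=\{1-q_i(y_i)\}s_i+\sum_{k\ne y_i}q_i(k)\log\{1+\mu_i(k)\tau_i/W_{ik}\}\ge0.$$

Put $e_i=\mathrm{Ent}(\mu_i)$. Given $\mathcal F_{i-1}$, the $i$th summands of $T_n$ and $T_n^\circ$ have means $e_i$ and $0$. So $A_i$ and $s_i$ are both nonnegative with conditional mean $e_i$. Their conditional third moments are bounded in terms of $V$. By Cauchy–Schwarz, their conditional second moments are at most $C\sqrt{e_i}$ for a constant $C=C(V)$.

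Let $I_i=\mathbf 1\{\sum_{j<i}e_j<h\sqrt n\}$, which is $\mathcal F_{i-1}$-measurable. Then $\sum_iI_ie_i\le h\sqrt n+\log V$. The martingales $\sum_iI_i(A_i-e_i)$ and $\sum_iI_i(s_i-e_i)$ thus have second moments at most

$$C\,\mathbb E\sum_iI_i\sqrt{e_i}\le C\{n(h\sqrt n+\log V)\}^{1/2}=o(n).$$

If some $I_i$ is zero, then $\sum_iI_ie_i\ge h\sqrt n$. Otherwise $\sum_iI_ie_i=S-\sum_iI_i(s_i-e_i)$. In either case,

$$\sum_iA_i\ge\sum_iI_iA_i\ge h\sqrt n-o_P(\sqrt n).$$

The normal limit of $T_n^\circ$ now proves (i).

(ii) Take $\beta=h/(\sigma^2\sqrt n)$ and the source $P_{\beta,Q_n}$. Lemma 2(iv) gives $\sum_ih_\beta(q_i)=h\sqrt n+o_P(\sqrt n)$. The martingale differences $s_i-h_\beta(q_i)$ have second moments at most $C\sqrt{\mathbb Es_i}=O(n^{-1/4})$. Hence $S=h\sqrt n+o_P(\sqrt n)$, and this sequence belongs to the class.

Let $\bar G_i$ and $v_i$ be the mean and variance of $G_{ik}$ when $k\sim q_i$. Since $\sum_kq_i(k)b_i(k)=0$ and $b_i=O(\beta^2)$, Taylor's theorem gives

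$$C_i=\beta\bar G_i+\tfrac12\beta^2v_i+O\big(\beta^3(1+\max_k|G_{ik}|)^3\big).$$

Under $Q_n\otimes\nu$ we have $\sum_ib_i(x_i)=O_P(\beta^2\sqrt n)$. We also have $\mathbb E[v_i\mid x]=\pi^2g(q_i)/6$, so $n^{-1}\sum_iv_i\to\sigma^2$ in probability. With $\theta=h/\sigma$ and $\Lambda=\Lambda_{\beta,Q_n}$, it follows that

$$\log\Lambda=\beta T_n-\theta^2/2+o_P(1)\Rightarrow\mathcal N(-\theta^2/2,\theta^2).$$

For any $\lambda>0$, a level-$\alpha$ test has power at most

$$\lambda\alpha+\mathbb E_{Q_n\otimes\nu}(\Lambda-\lambda)_+=\lambda\alpha+1-\mathbb E_{Q_n\otimes\nu}\min(\Lambda,\lambda).$$

For $\lambda=e^{\theta z-\theta^2/2}$, the right side converges to $\Phi(\theta-z)$. □

***Proof of Theorem 5.*** A subset with at most $K$ runs is determined by at most $2K$ boundaries among at most $m+1$ gaps. The number of alignments is therefore at most $\{\sum_{j\le2K}\binom{m+1}{j}\}^2\le e^B$.

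Keep only the true alignment $a$ in the average. Whether position $t$ is matched is determined by $\mathcal F_{t-1}$. If it is matched, so are its partner $i$ and the vector $q_i$. The calculation in the proof of Theorem 2 gives

$$\log\Lambda^K_{\beta,Q}\ge\beta S+\sum_{(t,i)\in a}\{b_i(x_i)-\psi_\beta(q_i)\}+\mathcal M-B,$$

where $\mathcal M$ is a sum of martingale differences with $\mathbb E\mathcal M^2\le108\beta^2n$. By Lemma 2(i), $b_i(x_i)-\psi_\beta(q_i)\le0$ at every position. Adding these terms for the inserted positions yields

$$\log\Lambda^K_{\beta,Q}\ge J+\mathcal M-B.$$

Taking expectations proves the lower bound. When $B=o(n)$, this inequality also gives (A.6) for $\Lambda^K$ with "$\ge$" in place of equality, which is all that Theorem 3(i) needs.

For the upper bounds, run $P_{\beta,Q}$ for $n$ steps and delete the remaining $m-n$ positions. This source belongs to the class, and its likelihood ratio is still $\Lambda_{\beta,Q}$. The Jensen bound in Theorem 1 and the proof of Theorem 3(ii) apply unchanged. □

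***Proof of Lemma 1.*** Condition on $\mathcal F_{i-1}$ and drop the index $i$. The variables $E_k=-\log\xi_k$ are independent $\mathrm{Exp}(1)$. For a token $y$ with $\mu(y)>0$, put $\tau=E_y/\mu(y)$ and $W_k=E_k-\mu(k)\tau$. Up to a null set, $y$ is selected exactly when $W_k>0$ for all $k\ne y$. On that event the new variables have density

$$\mu(y)\exp\Big(-\tau-\sum_{k\ne y}W_k\Big).$$

This proves the representation. It also proves the Gumbel-max identity, that $y$ is selected with probability $\mu(y)$.

The claims for $k=y$ follow from $G_y=\log\{1/\mu(y)\}-\log\tau-\gamma$. For $k\ne y$ and $u=\mu(k)\in(0,1)$, the variable $u\tau+W_k$ has density $(e^{-t}-e^{-t/u})/(1-u)$. Hence $\mathbb E\log(u\tau+W_k)=c(u)-\gamma$, and this also holds for $u=0$.

Finally, $\log(u\tau+W_k)$ lies between $\log W_k$ and $\log(\tau+W_k)$. Their second moments are $\pi^2/6+\gamma^2$ and $\pi^2/6-1+(1-\gamma)^2$, whose sum is below $4$. □

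***Proof of Lemma 2.*** Let $F(\beta,b)$ be the objective in (2), for $\beta\in\mathbb R$. It is smooth in $(\beta,b,q)$, because the derivatives of its integrand are locally bounded by polynomials in $\max_k|G_k|$. By Jensen's inequality, $F\ge\log\sum_kq(k)e^{b(k)}$, which tends to infinity as $\|b\|\to\infty$ on the constraint set.

The second derivative of $F$ in a direction $(t,v)$ is $\mathbb E\,\mathrm{Var}_{k\sim\kappa}\{v(k)+tG_k\}$, where $\kappa$ is the softmax at $(\beta,b)$. It is positive for every nonzero $(t,v)$ with $\sum_kq(k)v(k)=0$. So the minimizer exists and is unique, it is smooth by the implicit function theorem, and $\psi$ is strictly convex in $\beta$.

(i) The first-order condition says that $\mathbb E\kappa(k\mid G)$ is proportional to $q(k)$. Both sum to one, so they are equal. With $C$ denoting the integrand in (2), this reads $e^{-b(k)}=\mathbb Ee^{\beta G_k-C}$. Jensen's inequality bounds the right side below by $e^{-\psi_\beta(q)}$.

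(iii) Let $Y=\arg\max_k\{\log q(k)+G_k\}$. By Lemma 1, $Y\sim q$ and $\mathbb EG_Y=\mathrm{Ent}(q)$. Keeping only the term $k=Y$ in (2) gives the lower bound.

For the upper bound, take $b(k)=(\beta-1)\{\log q(k)+\mathrm{Ent}(q)\}$, which satisfies the constraint. Factoring out the term $k=Y$ and using Lemma 1, we get

$$F(\beta,b)=(\beta-1)\mathrm{Ent}(q)+\mathbb E\log\Big[1+\sum_{k\ne Y}\Big\{1+\frac{W_k}{q(k)\tau}\Big\}^{-\beta}\Big].$$

The density of $W_k$ is at most one, so given $(Y,\tau)$ the $k$th summand has mean at most $q(k)\tau/(\beta-1)$. Since $\log(1+u)\le u$, the last expectation is at most $\mathbb E\{1-q(Y)\}/(\beta-1)=g(q)/(\beta-1)$.

(ii) At $\beta=0$ the minimizer is $b=0$, so $\psi_0=h_0=0$. The envelope theorem gives $\partial_\beta\psi_\beta=h_\beta$, which is strictly increasing by strict convexity. By (iii), $\psi_\beta/\beta\to\mathrm{Ent}(q)$, so $h_\beta\to\mathrm{Ent}(q)$.

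(iv) Differentiating $\mathbb E\kappa(k\mid G)=q(k)$ at $\beta=0$ gives $\partial_\beta b=0$ there. Consequently $\partial_\beta h_\beta=\mathbb E\,\mathrm{Var}_{k\sim q}(G_k)=\pi^2g(q)/6$ at $\beta=0$. Smoothness gives the uniform expansions. □

***Proof of Corollary 1.*** Let $f(\beta)=\beta H-\Psi_Q(\beta)$, with maximizer $\beta^*$. If $\beta^*\le L+1$, round it down to the grid. Since $\Psi_Q$ is increasing, this lowers $f$ by at most $H/L\le1$. If $\beta^*>L+1$, then (A.1) and $\mathcal G\le\mathrm{Ent}(Q)\le L$ give

$$f(\beta^*)\le H-LD\le f(L+1)+1.$$

So some grid point has $f\ge R_Q(H)-1$. The grid has at most $(L+1)^2$ points, and (A.4) completes the proof. □

***Proof of Corollary 2.*** The upper bound on $R_Q(H)$ was shown in Step 1 of the proof of Theorem 1. The lower bound is (A.1) with $\beta-1=\sqrt{\mathcal G/D}$.

For the stated sources, (A.4) gives $\mathbb E\log\Lambda^*=R_Q(H)$. By Lemma 1,

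$$\mathbb E\log\Lambda_{\rm piv}=\mathbb E\sum_i\{\log(1/p_i)-(1-p_i)\}=H-\mathbb E\sum_ig(\mu_i).$$

Since $q_i=\mathbb E[\mu_i\mid x_{1:i-1}]$,

$$\mathcal G-\mathbb E\sum_ig(\mu_i)=\mathbb E\sum_i\|\mu_i-q_i\|_2^2\le\tfrac12\mathbb E\sum_i\|\mu_i-q_i\|_1^2\le\mathbb E\sum_i\mathrm{KL}(\mu_i\|q_i)=D.$$

The first inequality holds because $\mu_i-q_i$ sums to zero, and the second is Pinsker's inequality. Thus $\mathbb E\log\Lambda_{\rm piv}\le H-\mathcal G+D$, and the comparison follows. Positivity for $D\le\mathcal G/6$ follows from $1-1/6-2/\sqrt6>0$. □
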